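# THE MINIMAX PRICE OF UNKNOWN CROSS-ACTION SHARING IN RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several actions generate an observed input with the same law, a learner can pool their data once it knows which actions they are. How much regret does that knowledge cost? We study the episodic model of Anonymous (2026), with horizon $H$, $K$ episodes, $S$ states, $A$ actions, $Z$ nominal states and $C$ input categories. The actions form at most $m$ unknown groups whose input laws are $\gamma$ apart in total variation. The existing guarantee charges $\widetilde O(H^2\sqrt{(m+SZ)CK})$ for learning and $\widetilde O(HAC/\gamma^2)$ for certifying the groups. We give a polynomial-time algorithm whose learning cost is $\widetilde O(\sqrt{H^3(m+Z\min\{C,m\})K})$. Without knowing $m$, it certifies from an average of $\widetilde O(n_*)$ observations per action, where $n_*=\sqrt C/\gamma^2+(mC^2/(A\gamma^4))^{1/3}$. These observations can come from ordinary optimistic play. We also prove a regret lower bound of order $\min\{HK,\ HAn_*,\ H^2A\sqrt{n_*},\ \sqrt{H^3AK}\}$ for unknown groups. Under explicit size conditions, our bounds determine the minimax regret up to logarithms when $Z$ is bounded, when $ZC\le A$, when $C\le m$, or when the responses are known. For bounded $H,Z,m$ and $C\le A^2$, the price of unknown sharing is $AC^{1/4}/\gamma$, compared with the previous $AC/\gamma^2$.

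## 1 INTRODUCTION

A reinforcement learning (RL) agent pays for information with reward. For tabular episodic Markov decision processes (MDPs), this cost is understood: the minimax regret is $\min\{HK,\sqrt{H^3SAK}\}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2025). Structure can lower it. Structure that is not supplied in advance, however, has to be learned from the same costly interaction.

The job dispatcher of Anonymous (2026) illustrates the issue. Each ingress route reveals the category of an arriving job, and many routes have identical category frequencies. The dispatcher could probe every route until its group is known. But it also sees categories during normal operation, and a nearly optimal route is nearly free to observe. The number of observations needed for a test can therefore be much larger than the regret needed to obtain them.

Existing results leave this difference unresolved. Anonymous (2026) introduce the model and Certified Response-First Optimism (CRFO), which tests first and plans afterward. With at most $m$ groups per stage, their main theorem gives regret of order

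$$\min\Big\{H^2\sqrt{ACK},\ \frac{HAC}{\gamma^2}+H^2\sqrt{mCK}\Big\}+H^2\sqrt{SZCK}+\zeta_RH\sqrt{SAK}, \tag{1}$$

up to logarithms, where $\zeta_R$ indicates unknown rewards. They do not give a matching regret lower bound. Kumar et al. (2025) determine the sample complexity of clustering distributions into a constant number of groups, but their learner samples freely and has no reward objective. Appendix A discusses other related work.

First, we give a **passive certifier**. It never chooses an action, and its sample bound holds under any adaptive order of play. The key step is to build the weights of an equality test from other actions' observations without knowing which of those actions belong to the same group.

Second, we plan while the groups are still being discovered. Theorem 2 removes the polynomial dependence on $S$ from the transition terms of (1), saves a factor $\sqrt H$, and removes $C$ from the leading input term. It also allows the certification charge to grow as the square root of the test size.

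Third, Theorem 5 proves a regret lower bound with the same dependence on $H,A,m,C,\gamma$ and $K$. Corollary 6 states where the two bounds agree, and Section 5.3 describes the remaining gap.

## 2 PROBLEM FORMULATION

We use the model of Anonymous (2026). There are $S$ states, $A$ actions and $K$ episodes of length $H\ge2$. Every episode starts at a fixed state $s_1$.

### 2.1 OBSERVED INPUTS AND UNKNOWN GROUPS

At stage $h$, playing $a$ in state $s$ determines a *nominal state* $z=\phi_h(s,a)\in[Z]$ through a known map. The learner then observes a *signature* $c\in[C]$, a successor $s'$ and a reward $r\in[0,1]$. If $\mathcal F^-$ is the history through the choice of $a$, then

$$c\mid\mathcal F^-\sim\mu_{h,a},\qquad s'\mid(\mathcal F^-,c)\sim P_h(\cdot\mid z,c),\qquad \mathbb E[r\mid\mathcal F^-]=R_h(s,a).$$

The reward may be correlated with $c$ and $s'$. The input laws $\mu$ and the *response kernels* $P$ are unknown. We set $\zeta_R=0$ if $R$ is known and $\zeta_R=1$ otherwise. The original model also reveals a raw input that determines $c$. Our algorithm ignores it, and in our lower bounds it equals $c$.

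A *group* at stage $h$ is a maximal set of actions with the same law $\mu_{h,a}$. The class $\mathcal M(m,\gamma)$, with $1\le m\le A$ and $\gamma\in(0,1]$, consists of the models in which every stage $h<H$ has at most $m$ groups, at pairwise total variation (TV) distance at least $\gamma$. Like CRFO, our algorithm knows $\gamma$ but not $m$.

### 2.2 VALUES AND PERFORMANCE

Write $V_h^\pi,V_h^*,Q_h^*$ for the usual value functions. For episode policies $\pi^k$, the regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big].$$

Our rates use

$$n_*=\frac{\sqrt C}{\gamma^2}+\Big(\frac{mC^2}{A\gamma^4}\Big)^{1/3},\qquad D_j=j+Z\min\{C,j\},$$

$$\Psi(D)=\min\big\{HAn_*,\ H^2\sqrt{DAn_*},\ \sqrt{H^3DK}\big\}.$$

For $\delta\in(0,1)$, let $L=\lceil c_0\log(2HSAZCK/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a law $p$ and a vector $f$, we write $pf=\sum_yp(y)f(y)$.

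## 3 WARM-UP: REPRESENTATIONS AND HIDDEN DIFFERENCES

Anonymous (2026) describe two ways to use $j$ known groups. The *factored* representation learns $j$ input laws and $ZC$ response laws per stage. The *collapsed* representation learns one successor law for each of the $Zj$ pairs of nominal state and group. Up to a factor of two, $D_j$ is the smaller count.

**Table 1:** Regret with known rewards. Logarithms and the cap $HK$ are omitted.

| Result | Learning term | Term for unknown groups |
|---|---|---|
| CRFO | $H^2\sqrt{(m+SZ)CK}$ | $\min\{HAC/\gamma^2,\ H^2\sqrt{ACK}\}$ |
| Upper bound (Theorem 2) | $\sqrt{H^3D_mK}$ | $\Psi(D_A)$ |
| Lower bound (Theorem 5) | $\sqrt{H^3\min\{D_m,SA\}K}$ | $\Psi(A)$ |

The scale $n_*$ comes from two-sample testing with unequal sample sizes. The next statement is a form of the lower bounds of Paninski (2008) and Bhattacharya & Valiant (2015). It is not new, but Appendix D.1 proves the version we need.

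**Proposition 1 (Hidden differences).** *There is an absolute constant $c_1>0$ with the following property. Let $0<\epsilon\le1$, and let integers $d\ge1$ and $0\le n\le N$ satisfy $n^2\epsilon^4\min\{1,N/d\}\le c_1d$. Then there is a random pair $(p,q)$ of laws on $[2d]$ such that $\mathrm{TV}(p,q)\ge\epsilon/6$ always, while*

$$\mathrm{TV}\big(\mathbb E[p^{\otimes N}\otimes p^{\otimes n}],\ \mathbb E[p^{\otimes N}\otimes q^{\otimes n}]\big)\le1/8.$$

Here is an informal reading for constant $H$. If every action has $n$ observations, a typical group has $N=nA/m$. A difference of size $\gamma$ then stays hidden until $n$ is of order $n_*$. A value advantage of $n_*^{-1/2}$ stays hidden equally long. Searching $A$ actions for the one with this advantage should therefore cost $A\sqrt{n_*}$.

Attaining this cost raises a circular problem. To test an action from only $n_*$ observations, we need its group's observations, yet the group is unknown. Oversampling a reference action would solve the testing problem, but it can be expensive in regret.

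## 4 ALGORITHM DESIGN

Passive Certification with Entropic Optimism (PACE) runs a certifier and a planner on the same trajectories.

**Algorithm 1: PACE**

1. Run the certifier of Section 4.1 at each stage $h<H$ throughout all episodes.
2. *Probe.* Put $\tau_0=\min\{H^2D_A,\sqrt{HD_AK}\}$. At each stage, play an unresolved action if there is one, and any action otherwise. Stop when all actions are resolved or after $\min\{K,\lceil\tau_0\rceil\}$ episodes. Let $\tau$ be the number of episodes used.
3. *Plan.* Start with empty planning statistics. Before each episode $k>\tau$, compute the values of Section 4.2, and act greedily for that episode.

### 4.1 PASSIVE CERTIFICATION

Fix a stage. For a positive vector $w$, define $\langle f,g\rangle_w=\sum_cf(c)g(c)/w(c)$, with norm $\|\cdot\|_w$. Put

$$n_0=\lceil1100L\sqrt C/\gamma^2\rceil,\qquad \Lambda_n=\frac{n^2\gamma^4}{10^4L^2C}.$$

The *levels* are $n_0,2n_0,4n_0,\dots$, so $\Lambda_n\ge121$ at every level. Each action starts *unresolved* at level $n_0$. An attempt by action $a$ at level $n$ reads its next $3L+1$ blocks of $n$ signatures, whenever they arrive.

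**Deposit.** The first block is the level-$n$ *deposit* of $a$, and it is kept permanently. When this block is complete, record for every action $b$

$$v_b(c)=\min\{N_b(c),9L\}/n.$$

Here $N_b(c)$ is the current count of $c$ in the level-$n$ deposit of $b$, which may be partial or empty. These vectors stay fixed during the attempt.

**Fit.** Start with $x_b=1/A$ and

$$w(c)=\frac1C+\frac{N_a(c)}n+\sum_bx_bv_b(c). \tag{2}$$

For each of the next $L$ blocks, with histogram $\hat p$, simultaneously double every $x_b$ for which $\langle\hat p,v_b\rangle_w>1$, and recompute (2). Freeze the final weight as $w_a$.

**Check.** Let $\hat p_{a,1},\dots,\hat p_{a,2L}$ be the histograms of the remaining blocks, and compute

$$\hat\chi_a=\operatorname*{median}_{i\le L}\ \langle\hat p_{a,2i-1},\hat p_{a,2i}\rangle_{w_a}.$$

If $\hat\chi_a>\Lambda_n$, the attempt fails and $a$ enters level $2n$. Otherwise $a$ is *resolved*.

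**Compare.** For a newly resolved $a$ and each existing level-$n$ *representative* $b$, compute

$$\hat\theta_{ab}=\operatorname*{median}_{i\le L}\ \langle\hat p_{a,2i-1}-\hat p_{b,2i-1},\ \hat p_{a,2i}-\hat p_{b,2i}\rangle_w,$$

where $w$ is whichever of $w_a,w_b$ was frozen first. Action $a$ *joins* the first $b$ with $\hat\theta_{ab}\le\gamma^2/(2L)$. If there is none, $a$ becomes a level-$n$ representative.

### 4.2 ENTROPIC OPTIMISTIC PLANNING

The *leader* of an action is the representative it has joined, or the action itself if it has joined none. An unresolved action is *collapsed* if $A\le C$. A resolved action is collapsed if its leader is among the first $C$ representatives created at that stage. All other actions are *factored*.

Consider a step at stage $h<H$ with nominal state $z$ and leader $b$. It records its outcomes in *rows*:

- A collapsed step records $s'$ in the collapsed row $(h,z,b)$, whose law is $\sum_c\mu_{h,b}(c)P_h(\cdot\mid z,c)$.
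- A factored step records $c$ in the input row $(h,b)$, whose law is $\mu_{h,b}$. It records $s'$ in the response row $(h,z,c)$, whose law is $P_h(\cdot\mid z,c)$.

Each row splits its outcomes into consecutive batches of sizes $1,2,4,\dots$. Put $\lambda_j=2^{-j}/(16H)$ and $\Phi_\lambda(q,f)=\lambda^{-1}\log(qe^{\lambda f})$. If the last complete batch of row $x$ has size $n$ and histogram $\hat p$, define

$$U_x(f)=\min\Big\{H,\ \min_{1\le j\le L}\Big[\Phi_{\lambda_j}(\hat p,f)+\frac{8L}{\lambda_jn}\Big]\Big\}.$$

For an empty row, set $U_x(f)=H$. This backup is monotone in $f$.

For known rewards, let $\bar R=R$. Otherwise start from $\bar R=1$. Whenever the post-probing visit count $N$ of $(h,s,a)$ reaches a power of two, reset $\bar R_h(s,a)$ to the empirical mean plus $\sqrt{L/N}$, rounded up to a multiple of $1/K$ and capped at one.

Set $\overline Q_H=\bar R_H$ and $\overline V_h=\max_a\overline Q_h(\cdot,a)$. For $h<H$, let $W_h(z,c)=U_{(h,z,c)}(\overline V_{h+1})$ and

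$$\overline Q_h(s,a)=\begin{cases}\min\{H,\ \bar R_h(s,a)+U_{(h,z,b)}(\overline V_{h+1})\},&a\text{ collapsed},\\ \min\{H,\ \bar R_h(s,a)+U_{(h,b)}(W_h(z,\cdot))\},&a\text{ factored}.\end{cases}$$

All computations take time polynomial in $H,S,A,Z,C,K$ and $L$.

## 5 THEORETICAL GUARANTEES AND PROOF MECHANISMS

### 5.1 REGRET WITH PASSIVE CERTIFICATION

**Theorem 2 (Regret of PACE).** *For every model in $\mathcal M(m,\gamma)$ and every $K\ge1$, with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\lesssim L^5\Big[\sqrt{H^3D_mK}+\Psi(D_A)+\zeta_R\big(H\sqrt{SAK}+H^2SA\big)\Big].$$

Since $n_*\le2C/\gamma^2$ and $D_j\le j+ZC$, the first two terms are never larger than (1), up to a constant factor. The term $\zeta_RH^2SA$ vanishes for known rewards and is absorbed once $K\ge H^2SA$. The three branches of $\Psi$ correspond to probing, certifying during optimistic play, and learning each action separately.

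*Proof sketch.* Lemma 3 bounds the length of probing, and Lemma 4 bounds the regret afterward. If probing ends before certification does, the choice of $\tau_0$ ensures that passive certification costs no more than the bound for further probing. Appendix C.4 gives the complete proof. □

### 5.2 PROOF MECHANISMS UNDER ADAPTIVE SAMPLING

The first lemma controls certification however the planner behaves.

**Lemma 3 (Passive certification).** *There is a deterministic $N_*\lesssim L^2An_*$ such that, for any rule for selecting actions, with probability at least $1-\delta/2$ the following hold at every stage $h<H$:*

*(a) An action joins only a representative of its own group.*

*(b) At most $mL$ representatives are created.*

*(c) Unresolved actions are played at most $N_*$ times in total.*

*Proof sketch.* Each fitting round adds at most one unit of mass to $w$. After $L$ rounds, $\langle\mu_{h,a},v_b\rangle_w\le3$ for every action $b$. Summing over the unknown group of $a$ shows that $w$ is about as useful as a weight built from that group's pooled deposits. Appendix B gives the complete proof. □

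The second lemma charges the many unresolved rows only for the few steps that use them. Let $I$ indicate that some action is still unresolved after episode $\tau$.

**Lemma 4 (Planning with changing groups).** *On the event of Lemma 3, outside a further event of probability at most $\delta/2$, the regret after episode $\tau$ is at most a constant times*

$$L^3\Big[\sqrt{H^3D_mK}+H^2D_m+I\Big(\sqrt{H^3D_A\min\{K,HN_*\}}+H^2D_A\Big)+\zeta_R\big(H\sqrt{SAK}+H^2SA\big)\Big]. \tag{3}$$

*Proof sketch.* Split $\overline V$ into $V^*$ and $\overline V-V^*$. The first part is fixed, so resolved and unresolved steps can be summed separately. The second is controlled by a union bound over the sequence of updates and merges. Appendices C.1–C.3 give the complete proof. □

### 5.3 THE UNAVOIDABLE COST OF UNKNOWN SHARING

**Theorem 5 (Regret lower bound).** *Let $H,S,Z,K\ge16$, $18\le m\le A$, $C\ge40\log m$ and $\gamma\le1/16$. For every learner, even one that knows $m$ and $\gamma$, some model in $\mathcal M(m,\gamma)$ has*

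$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\min\Big\{HK,\ \sqrt{H^3\min\{D_m,SA\}K}+\Psi(A)+\zeta_RH\sqrt{SAK}\Big\}.$$

*The bound $\min\{HK,\Psi(A)\}$ already holds with three states, known rewards and known responses.*

*Proof sketch.* At each of order $H$ stages, one action has a slightly lower risk of ending a rewarding run. Separation forces it to differ from its neighbors by $\gamma$, and Proposition 1 hides that difference. Varying how often the risk arises produces the three branches of $\Psi$. Appendix D gives the complete proof. □

**Corollary 6 (Minimax regret).** *Assume the size conditions of Theorem 5, and assume that $\zeta_R=0$ or $K\ge H^2SA$. Suppose $D_m\le SA$ and $D_A\lesssim A+D_m$. The last condition holds if $Z$ is bounded, if $ZC\le A$, or if $C\le m$. Then the minimax expected regret over $\mathcal M(m,\gamma)$ is*

$$\widetilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3D_mK}+\min\big\{HAn_*,\,H^2A\sqrt{n_*},\,\sqrt{H^3AK}\big\}+\zeta_RH\sqrt{SAK}\Big\}\Big).$$

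*If the responses are known, the formula holds with $m$ in place of $D_m$ and without the two conditions on $D_m,D_A$.*

For example, take known rewards, bounded $H,Z,m$, $C\le A^2$ and $K\ge A$. The minimax regret is then

$$\widetilde\Theta\big(\sqrt K+\min\{\sqrt{AK},\ AC^{1/4}/\gamma\}\big),$$

whereas (1) gives $\sqrt{SCK}+\min\{\sqrt{ACK},\ AC/\gamma^2\}$.

If $D_m>SA$, Theorem 5 shows that the tabular rate cannot be improved. Two gaps remain within the stated size conditions. When $D_A\gg A+D_m$, the terms $\Psi(D_A)$ and $\Psi(A)$, both bounded in $K$, may differ by a factor of up to $\sqrt{1+Z}$. We also do not show that the additive $H^2SA$ is necessary for unknown rewards.

## 6 CONCLUSION

Groups of actions can be certified from the observations that an optimistic planner collects anyway, including observations whose group is not yet known. This improves the input, response and certification terms of the CRFO bound. In the regimes of Corollary 6, the resulting regret is optimal up to logarithms. Our results concern exact groups with a known separation, and they do not address approximate sharing.

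## A BACKGROUND AND EXTENDED RELATED WORK

### A.1 Unknown sharing

The model, the two representations and the idea of limiting certification by a regret budget come from Anonymous (2026). Their Theorem 39 and Proposition 40 give lower bounds with binary or constant signatures, which do not capture the dependence on $C$ and $m$ found here. Asadi et al. (2019) prove regret bounds for known state–action equivalences and evaluate regret under unknown ones numerically. Lu & Zhang (2026) treat bandits whose contexts form unknown groups.

### A.2 Distribution testing

Our quadratic statistic and the use of sample-based weights, called flattening, follow Chan et al. (2014), Diakonikolas & Kane (2016) and Kim et al. (2022). For $m=2$, the quantity $An_*$ agrees up to logarithms with the clustering complexity of Kumar et al. (2025) for a singleton cluster. Their algorithm samples a reference distribution heavily. Our lower bound adapts their reduction from testing with unequal sample sizes.

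The doubling in our fitting step resembles positive linear programming (Luby & Nisan, 1993), and its target inequality is the optimality condition for a log-optimal portfolio (Cover, 1984). To our knowledge, its use for flattening from unlabeled, adaptively collected samples is new.

### A.3 Optimistic exploration

The splitting around $V^*$ and the total-variance argument go back to Azar et al. (2017). Optimism through monotonicity follows Zhang et al. (2021). Exponential backups are the dual form of relative-entropy confidence sets; see Neu & Pike-Burke (2020) for such dualities. Doubling batches and the union bound over update sequences, called profiles, are due to Zhang et al. (2025). We extend profiles to data-dependent merges and to rows shared across states. Zamir et al. (2026) remove the logarithms from the leading tabular term, which we do not attempt. Our lower-bound chain builds on the stage-dependent constructions of tabular RL (Domingues et al., 2021).

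## B PROOF OF LEMMA 3

### B.1 Sampling facts

We use three standard facts throughout the appendices.

**(F1) Tapes.** Suppose finite-valued outcomes are routed one at a time to lists. Each list is chosen before its outcome is revealed, and an outcome sent to list $x$ has conditional law $p_x$. After padding with fresh draws, the lists are independent i.i.d. sequences, called *tapes*. To see this, prescribe finite prefixes of positive product probability. The running product of $\mathbf 1\{\text{outcome is as prescribed}\}/p_x(\text{prescribed outcome})$ is a martingale of mean one. The same argument applies conditionally after a stopping time. We define events about unfinished blocks on the padded tapes.

**(F2) Chernoff bounds.** Let $\hat u$ be the mean of $n$ i.i.d. variables in $[0,b]$ with expectation $u$. Each of $\hat u\ge u/2-bL/n$ and $\hat u\le2u+bL/n$ fails with probability at most $e^{-L}$.

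**(F3) Freedman's bound.** Let $\xi_t$ be martingale differences with $|\xi_t|\le b$ and conditional variances $\sigma_t^2$. For fixed $0<\eta\le1/b$, the bound $\sum_t\xi_t\le\eta\sum_t\sigma_t^2+L/\eta$ fails with probability at most $e^{-L}$.

Except in Appendix C.2, each union bound covers polynomially many events in $HSAZCKL$, each of probability at most $2e^{-L/8}$. For large $c_0$, the total failure probability is at most $\delta/2$ in this appendix and at most $\delta/2$ in Appendix C.

### B.2 Weights from unlabeled deposits

**Lemma 7.** *With the probability just stated, the following holds for every completed fit. Let $a$ be the action, $p$ its law and $n$ the level. Suppose that, when the vectors $v_b$ were recorded, the level-$n$ deposits of the group of $a$ held $M$ signatures from at most $\sigma$ actions. Then $w_a\ge1/C$, $\|w_a\|_1\le2L$, and*

$$\|p\|_{w_a}^2\le4+\frac{6n\sigma+2LC}{M}. \tag{4}$$

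*Proof. Step 1. Total mass.* In every round, (2) gives $\sum_bx_b\langle\hat p,v_b\rangle_w\le1$. The coefficients that double therefore sum to at most one. Since $\|v_b\|_1\le1$ and the initial mass is at most three, $\|w_a\|_1\le L+3\le2L$.

*Step 2. Every deposit is controlled.* The same inequality shows that $x_b$ doubles only if $x_b<1$. It therefore doubles at most $\lceil\log_2A\rceil<L$ times, and some round has $\langle\hat p,v_b\rangle_w\le1$. The function $v_b/w$ is fixed before each round's block and is bounded by $9LC/n$. Apply (F2) to all rounds and all $b$. Since $w$ only increases,

$$\langle p,v_b\rangle_{w_a}\le2+18L^2C/n^2\le3\qquad\text{for every }b. \tag{5}$$

*Step 3. Heavy and light categories.* If $p(c)\ge4L/n$, then (F2) gives $w_a(c)\ge N_a(c)/n\ge p(c)/4$. These categories contribute at most four to $\|p\|_{w_a}^2$.

Now let $p(c)<4L/n$, and let $\mathcal G$ be the group of $a$. By (F2), every level-$n$ deposit in $\mathcal G$ has $N_b(c)\le9L$, so no truncation occurs. By (F1), the signatures entering these deposits, in order of arrival, form an i.i.d. tape with law $p$. Applying (F2) to each prefix of that tape gives

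$$n\sum_{b\in\mathcal G}v_b(c)\ge Mp(c)/2-L.$$

Multiply by $p(c)/w_a(c)$ and sum over the light categories. By (5) and $w_a\ge1/C$, their contribution is at most $(2/M)(3n\sigma+LC)$. □

### B.3 Correctness of the tests

Condition on the history when a weight $w$ is frozen. Every block used with $w$ in a check or comparison is still unread at that time. This is why comparisons use the earlier weight.

Let $p$ be the law of the weight's owner, and let $q$ be the other action's law. For a check, set $q=0$. Put

$$\chi=\|p\|_w^2,\qquad\theta=\|p-q\|_w^2,\qquad\nu=\|(p+q)/w\|_2.$$

Each statistic in the median has the form $\langle p-q+\xi,\ p-q+\xi'\rangle_w$. The vectors $\xi,\xi'$ are independent and centered, with covariance at most $\operatorname{diag}(p+q)/n$ in the positive semidefinite order. The statistic therefore has mean $\theta$ and variance at most $2\theta\nu/n+\nu^2/n^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most

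$$2\sqrt{2\theta\nu/n}+2\nu/n\le\theta/4+10\nu/n.$$

By Hoeffding's inequality, the median obeys this bound except with probability $e^{-L/8}$. We will also use $10\sqrt{C\theta}/n\le\theta/4+100C/n^2$.

For a check, $\theta=\chi$ and $\nu\le\sqrt{C\chi}$. Hence

$$|\hat\chi-\chi|\le\chi/2+1/2. \tag{6}$$

In particular, an action that passes has $\chi\le3\Lambda_n$.

In a comparison, both actions have passed, and $\nu\le2\sqrt{C\chi}+\sqrt{C\theta}$. Hence

$$|\hat\theta-\theta|\le\frac\theta2+\frac{20\sqrt{3C\Lambda_n}}n+\frac{100C}{n^2}\le\frac\theta2+\frac{0.4\gamma^2}L.$$

If $p=q$, then $\hat\theta\le0.4\gamma^2/L$. Otherwise Cauchy–Schwarz gives $\theta\ge\|p-q\|_1^2/\|w\|_1\ge2\gamma^2/L$, so $\hat\theta\ge0.6\gamma^2/L$. Every comparison is therefore correct, which proves (a). Each level has at most one representative per group, and attempts are completed at no more than $L$ levels. This proves (b).

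### B.4 Counting attempts

Fix a level $n$ and a group. Let $\sigma$ be the number of its members that enter this level during the $K$ episodes. The $i$-th member to complete its deposit has $M\ge in$. If $i\ge\sigma/4$ and $i\ge8LC/(n\Lambda_n)$, then (4) and (6) give

$$\hat\chi\le2(28+\Lambda_n/4)+1\le\Lambda_n.$$

So at most $\sigma/4+8LC/(n\Lambda_n)$ members fail.

Let $A_n$ count all actions that enter level $n$. Define $\bar n$ by $A\bar n^3=8\cdot10^4L^3mC^2/\gamma^4$. Summing over groups gives

$$A_{2n}\le A_n/4+A\min\{1,(\bar n/n)^3\}.$$

The finite sum $\Sigma=\sum_nnA_n$ thus satisfies $\Sigma\le An_0+\Sigma/2+7A\bar n$, so $\Sigma\lesssim LAn_*$. An attempt reads at most $4Ln$ signatures, which proves (c). □

## C PROOFS OF LEMMA 4 AND THEOREM 2

### C.1 Moves and optimism

Condition on the history through episode $\tau<K$. For the analysis, halt the process as soon as an episode has produced an incorrect join. Until then, every recorded outcome has the law of its row, so (F1) gives independent row tapes. On the event of Lemma 3, the process is never halted.

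The *nodes* are the pairs $(h,s)$, the triples $(h,z,c)$ and a terminal node of value zero. At a triple, set $V^*=P_h(\cdot\mid z,c)V_{h+1}^*$ and $\overline V=W_h(z,c)$. All values lie in $[0,H]$. A factored step consists of two *moves*, and a collapsed step consists of one. Stage $H$ is a deterministic move to the terminal node, with no row and backup value zero.

Move $t$ goes from $y_t$ to $y_t'$, where $y_t'$ has conditional law $p_t$. Let $U_t$ be its backup value. Let $R_t$ and $\bar R_t$ be its mean reward and upper estimate, both zero for a move out of a triple. With $\overline V$ denoting the current episode's values, define

$$\beta_t=\bar R_t-R_t+[U_t-p_t\overline V]_+,\qquad B=\sum_t\beta_t,\qquad g=\overline V-V^*.$$

Greedy play and the Bellman equation give

$$\overline V(y_t)\le R_t+p_t\overline V+\beta_t,\qquad V^*(y_t)\ge R_t+p_tV^*. \tag{7}$$

By the Azuma–Hoeffding inequality, every empirical reward mean at count $N$ is within $\sqrt{L/N}$ of its true value. Hence $\bar R\ge R$, and summing over visits gives

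$$\sum_t(\bar R_t-R_t)\lesssim\zeta_R\big(HSA+H\sqrt{LSAK}\big). \tag{8}$$

For $|y|\le1/4$, we have $y+y^2/3\le e^y-1\le y+2y^2/3$ and $(e^y-1)^2\le4y^2/3$. Let $|f|\le H$, $0<\lambda\le\lambda_0$ and $G=e^{\lambda(f-pf)}-1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives

$$pe^{G}\le\exp\{2\lambda^2\operatorname{Var}_p(f)\},\qquad pe^{-G/4}\le1. \tag{9}$$

For fixed $f$ and a batch of size $n$, Markov's inequality yields $-4L/n\le\hat pG\le2\lambda^2\operatorname{Var}_p(f)+L/n$, except with probability $2e^{-L}$. Moreover, $\Phi_\lambda(\hat p,f)-pf=\lambda^{-1}\log(1+\hat pG)$ and $\hat pG\ge-1/2$. Therefore

$$-\frac{8L}{\lambda n}\le\Phi_\lambda(\hat p,f)-pf\le2\lambda\operatorname{Var}_p(f)+\frac L{\lambda n}. \tag{10}$$

We require (10) for every batch, every $\lambda\in\{\lambda_0,\dots,\lambda_L\}$, and $f$ equal to $V^*$ on the next nodes. For an input row, this means one vector for each $z$. The left inequality, monotonicity of $U_x$ and backward induction then give $g\ge0$ at every node.

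Cauchy–Schwarz gives $\Phi_\lambda(\hat p,V^*+g)\le\Phi_{2\lambda}(\hat p,V^*)+\Phi_{2\lambda}(\hat p,g)$, and $\Phi_\lambda$ increases with $\lambda$. Suppose move $t$ uses a batch of size $n_t$ with histogram $\hat p_t$. Put $v_t=\operatorname{Var}_{p_t}(V^*)$ and $G_t=e^{\lambda_0(g-p_tg)}-1$. For every $1\le j\le L$,

$$U_t-p_t\overline V\le4\lambda_jv_t+\frac{9L}{\lambda_jn_t}+\frac{\hat p_tG_t}{\lambda_0}.$$

The grid contains a point within a factor of two of $\min\{\lambda_1,\sqrt{L/(n_tv_t)}\}$. Hence

$$[U_t-p_t\overline V]_+\le O\Big(\sqrt{\frac{Lv_t}{n_t}}+\frac{HL}{n_t}\Big)+\frac{[\hat p_tG_t]_+}{\lambda_0}. \tag{11}$$

At the first visit to a row, the left side is at most $H$. Sums involving $n_t$ or $\hat p_t$ below omit first visits and terminal moves.

### C.2 A union bound over updates and merges

The *log* lists, in order, the changes to the planner's state after episode $\tau$. Each letter records one of three events:

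- a named row completes a batch;
- a named stage–action pair is resolved, with its leader and representation;
- a named reward estimate receives a new value in $\{0,1/K,\dots,1\}$.

The log has length $\ell\le4HK$. A prefix of the log and the row tapes together determine all planned values.

**Lemma 8.** *Let $\mathcal V^g=\sum_t\operatorname{Var}_{p_t}(g)$. Except with probability $\delta/10$,*

$$\sum_t[\hat p_tG_t]_+\le2\lambda_0^2\mathcal V^g+2\ell L.$$

*Proof. Step 1. A fixed word.* Fix any word of $\ell\le4HK$ letters. Mark each batch letter either with "skip" or with a prefix length and a nominal state $z$. For a batch $e$ that is not skipped, run the planner on the state described by its marked prefix. Let $g_e$ be the resulting vector $\overline V-V^*$ on the next nodes of its row, using $z$ if it is an input row. Write $n_e,\hat p_e,p_e$ for the batch size, histogram and row law, and put $G_e=e^{\lambda_0(g_e-p_eg_e)}-1$.

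Order the rows by increasing stage, with input rows first within each stage. For a fixed marked word, $g_e$ depends only on tapes strictly later in this order than its own. Integrate out the tapes in this order and apply (9). This gives

$$\mathbb E\exp\Big\{\sum_en_e\big(\hat p_eG_e-2\lambda_0^2\operatorname{Var}_{p_e}(g_e)\big)\Big\}\le1.$$

*Step 2. All words.* The exponent exceeds $\ell L$ with probability at most $e^{-\ell L}$. There are at most $(2HSAZCK)^{O(\ell)}$ marked words of length $\ell$. Summing over $\ell\ge1$ shows that, except with probability $\delta/10$, the exponent is at most $\ell L$ for all of them.

*Step 3. The realized word.* Mark each batch by the prefix and nominal state of the move that maximizes $\hat p_tG_t-2\lambda_0^2\operatorname{Var}_{p_t}(g)$ among the moves using that batch. Skip the batch if there is no such move or if the maximum is negative. A row is visited at most once per episode, so batch $e$ is used by at most $2n_e$ moves. Therefore

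$$\sum_t\big[\hat p_tG_t-2\lambda_0^2\operatorname{Var}_{p_t}(g)\big]_+\le2\ell L,$$

which implies the claim. □

### C.3 Variances and the proof of Lemma 4

*Step 1. Total variance.* Let $f$ be either $g$ or $H-V^*$, and let $b_t$ be $\beta_t$ or $0$, respectively. By optimism and (7), $0\le f\le H$ and $f(y_t)\le p_tf+b_t$. Thus

$$\operatorname{Var}_{p_t}(f)\le\big[p_tf^2-f(y_t')^2\big]+\big[f(y_t')^2-f(y_t)^2\big]+2Hb_t.$$

On every history, $|f|\le H$. The first bracket is therefore a martingale difference bounded by $H^2$, with conditional variance at most $4H^2\operatorname{Var}_{p_t}(f)$. Apply (F3) with $\eta=1/(8H^2)$, and telescope the second bracket within each episode. With $\mathcal V^*=\sum_tv_t$, we obtain

$$\mathcal V^g\le4HB+16H^2L,\qquad\mathcal V^*\le2H^2K+16H^2L. \tag{12}$$

Since $\lambda_0=1/(16H)$, Lemma 8 now gives

$$\lambda_0^{-1}\sum_t[\hat p_tG_t]_+\le B/2+2HL+32H\ell L. \tag{13}$$

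*Step 2. Counting rows.* Suppose a stage has $j\le mL$ representatives. Its resolved actions visit at most $Zj$ rows if $j\le C$, and at most $2ZC+j$ rows otherwise. Both counts are at most $2LD_m$. Its unresolved actions visit at most $ID_A$ rows. The total number $J$ of visited rows and the length of the log therefore satisfy

$$J\le H(2LD_m+ID_A),\qquad\ell\le LJ+IHA+\zeta_RLHSA. \tag{14}$$

Each row contributes at most $2L$ to $\sum_t1/n_t$. First visits and the terms $HL/n_t$ in (11) thus cost $O(HL^2J)$.

*Step 3. The two kinds of steps.* By Cauchy–Schwarz and (12), the moves of resolved actions satisfy

$$\sum\sqrt{Lv_t/n_t}\lesssim\sqrt{L^3HD_m\mathcal V^*}\lesssim L^2\sqrt{H^3D_mK}.$$

By Lemma 3(c), unresolved actions make at most $2HN_*$ moves. Their variances sum to at most $\min\{\mathcal V^*,2H^3N_*\}$, so these moves satisfy

$$\sum\sqrt{Lv_t/n_t}\lesssim IL^2\sqrt{H^3D_A\min\{K,HN_*\}}.$$

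Combine these bounds with (8), (11), (13) and (14), and move $B/2$ to the left. It follows that $B$ is at most a constant times (3).

*Step 4. Regret.* By optimism and (7), the regret after episode $\tau$ is at most

$$B+\sum_t\big[p_t\overline V-\overline V(y_t')\big]+\sum_{k>\tau}\Big[\sum_hR_h(s_h^k,a_h^k)-V_1^{\pi^k}(s_1)\Big].$$

The first martingale has total conditional variance at most $2\mathcal V^*+2\mathcal V^g$. By (12) and (F3) with $\eta=1/(H\sqrt K)$, it is $O(B+LH\sqrt K)$. The second is at most $H\sqrt{KL}$ by the Azuma–Hoeffding inequality. This proves Lemma 4. □

### C.4 The probing budget and the proof of Theorem 2

Put $\Psi'=\min\{HN_*,H^2\sqrt{D_AN_*},\sqrt{H^3D_AK}\}$, so that $\Psi'\lesssim L^2\Psi(D_A)$. Some stage plays an unresolved action in every probing episode, and hence $\tau\le N_*$. Probing therefore costs at most

$$H\tau\le2H\min\{\tau_0,N_*\}\le2\Psi'.$$

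If $\tau=K$, the proof is complete.

Suppose $\tau<K$ and $I=1$. Then $\tau_0\le N_*$ and $\tau_0<K$. The latter implies $K>HD_A$, so $\tau_0\ge HD_A$ and $H^2D_A\le H\tau_0\le\Psi'$.

If $\tau_0=H^2D_A$, then $H^2\sqrt{D_AN_*}\le HN_*$. Otherwise $\sqrt{H^3D_AK}=H\tau_0\le HN_*$. In both cases, $\sqrt{H^3D_A\min\{K,HN_*\}}=\Psi'$. The term containing $I$ in (3) is therefore at most $2\Psi'$, and it vanishes if $I=0$.

Finally, regret is at most $HK$, and $\min\{HK,H^2D_m\}\le\sqrt{H^3D_mK}$. This absorbs the term $H^2D_m$. □

## D PROOFS OF THE LOWER BOUNDS

Auxiliary symbols in this appendix are local to it.

### D.1 Proof of Proposition 1

The case $n=0$ is immediate, so assume $n\ge1$.

*Step 1. The prior.* Put $\kappa=200$ and $\beta=\min\{1,\kappa N/d\}$. Split the alphabet into $d$ pairs. Independently, each pair is *heavy* with probability $\beta/\kappa$ and *light* otherwise. A heavy pair has mass $1/(\beta d)$, and a light pair has mass $1/d$.

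The measure $\tilde p$ splits every pair evenly. The measure $\tilde q$ splits heavy pairs evenly and light pairs in proportions $(1\pm\epsilon)/2$, with independent fair signs. Both have the same total mass, which is at least one. Let $p,q$ be their normalizations.

By Markov's inequality, except with probability $2/\kappa$ there are at most $\beta d/2$ heavy pairs. On this event, the total mass is at most $3/2$ and at least $d/2$ pairs are light. Hence $\mathrm{TV}(p,q)\ge\epsilon/6$. The required prior is obtained by conditioning on this event.

*Step 2. Poisson counts.* Use the unconditioned prior. Draw Poisson counts with intensities $\kappa N\tilde p$ for the first sample. For the second, use $\kappa n\tilde p$ under the null and $\kappa n\tilde q$ under the alternative. Different pairs are independent.

For one pair, let $x,y$ be its totals in the two samples, and let $\pi(x,y)$ be the posterior probability that it is light. The hypotheses differ only in how $y$ is split. The chi-square divergence for this pair is therefore

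$$\mathbb E[\pi^2\varphi(y)]=\mathbb E[\mathbf 1_{\rm light}\,\pi\,\varphi(y)],\qquad\varphi(y)=\tfrac12\big[(1+\epsilon^2)^y+(1-\epsilon^2)^y\big]-1.$$

Note that $\varphi(0)=\varphi(1)=0$. If $\beta<1$ and $y\ge2$, the likelihood ratio of light to heavy is

$$\beta^{x+y}e^{(1-\beta)(1+n/N)}\le e^2\beta^2.$$

Thus $\pi\le e^2\kappa\beta$, a bound that is trivial when $\beta=1$. The divergence is at most $e^2\kappa\beta[\cosh(\kappa n\epsilon^2/d)-1]$.

The argument of $\cosh$ is at most one. This follows from $n\le N$ if $\beta<1$, and from the hypothesis with small $c_1$ if $\beta=1$. The $d$ divergences therefore sum to at most $e^2\kappa^3\beta n^2\epsilon^4/d\le e^2\kappa^4c_1$. For small $c_1$, the two Poisson experiments are within TV distance $1/16$.

*Step 3. Fixed sample sizes.* Randomly order each sample, and keep its first $N$ or $n$ elements. By Chebyshev's inequality, each sample is too short with probability at most $2/\kappa$. Accounting for this and for the conditioning in Step 1, under both hypotheses, adds at most $12/\kappa<1/16$. □

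### D.2 A common chain

Fix integers $X\ge1$ and $J\ge16$, a number $\rho\in[1/H,1]$, and an integer $1\le T\le\rho K/(16X)$. Label the actions $0,\dots,A-1$. The states are *dead*, *idle* and $X$ *contexts*. Unused states, nominal states and signatures are padding.

The agent starts idle, and the dead state is absorbing. An agent that survives a step moves to each context with probability $\rho/X$ and to idle otherwise. Death occurs only from a context, with ordinary probability $\alpha=1/(4\rho H)$. The reward is $1$ in a context, $\mathbf 1\{a=0\}$ when idle, and $\frac12\mathbf 1\{a=0\}$ when dead.

A *cell* is a pair of a context and a stage $2\le h\le H/2$. Each cell has $J$ *candidates*, which are disjoint sets of actions. Independently across cells, one uniformly chosen candidate is *special*. Its death probability is $\alpha-\eta$, where

$$\eta=\tfrac18\min\big\{\alpha,\sqrt{\alpha J/(8T)}\big\}.$$

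Put $n=\lfloor8T/J\rfloor$. The KL divergence from $\mathrm{Bern}(\alpha-\eta)$ to $\mathrm{Bern}(\alpha)$ is at most $4\eta^2/(3\alpha)$. Pinsker's inequality gives

$$\mathrm{TV}\big(\mathrm{Bern}(\alpha-\eta)^{\otimes n},\mathrm{Bern}(\alpha)^{\otimes n}\big)\le1/8. \tag{15}$$

Expected regret is the expected sum of the gaps $V_h^*(s)-Q_h^*(s,a)$ along the trajectories. Under any policy, an agent that has just survived a step survives the rest of the episode with probability at least $3/4$. Survival at a cell is therefore worth at least $3H/16$ more than death. A nonspecial action at a cell has gap at least $3H\eta/16$. A nonzero action outside the contexts has gap at least $1/2$.

Call every visit to a cell *informative* for it. In Families 1 and 2 below, where $X=1$, every use of a nonzero action at the cell's stage is also informative. In all families, the other steps have laws that do not depend on the cell's parameters. Each informative step that misses the special candidate has gap at least

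$$\Delta=\min\{1/2,3H\eta/16\}\gtrsim\min\big\{1,\sqrt{HJ/(\rho T)}\big\}.$$

Fix a cell. Let $\mathbb P_j$ be the law of the interaction when its candidate $j$ is special, and let $\mathbb P_0$ be the law when none is. Both average over all other random parameters. We will find events $E_j$ on which $j$ is used at most $n$ times among the first $T$ informative steps, such that

$$\frac1J\sum_j\mathbb P_0(E_j)\ge\frac34,\qquad\mathbb P_j(E_j)\ge\mathbb P_0(E_j)-\frac14. \tag{16}$$

The number of visits to the cell dominates a binomial variable with mean at least $12T$. By Chebyshev's inequality, it is below $T$ with probability at most $1/8$. Given (16), with probability at least $3/8$ there are thus at least $T-n\ge T/2$ informative steps that miss the special candidate. Summing over cells, the expected regret under the prior satisfies

$$\mathbb E\,\mathrm{Reg}(K)\gtrsim HXT\Delta\gtrsim X\min\big\{HT,\sqrt{H^3JT/\rho}\big\}. \tag{17}$$

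The *basic event* $E_j$ says exactly that $j$ is used at most $n$ times among the first $T$ informative steps. On every history, it holds for at least $7J/8$ candidates. It can be decided by a simulation that halts after $T$ informative steps or when $j$ is selected for the $(n+1)$-st time. If $\mathbb P_j$ and $\mathbb P_0$ differ only in the death indicators of $j$, then (15) gives (16).

### D.3 Proof of Theorem 5

**Family 1: unknown groups.** Take $X=1$ and $d=\lfloor(C-1)/4\rfloor$. The alphabet has one death symbol, $2d$ tag symbols and $2d$ hidden symbols. The nominal state equals the state. In the context, the agent dies exactly when the death symbol appears. The response is therefore known.

The Gilbert–Varshamov bound gives at least $e^{d/8}\ge m$ binary words of length $d$ at relative distance at least $1/4$. A word $u$ defines the uniform law on the tag symbols $\{(i,u_i):i\in[d]\}$. We obtain tag laws $t_0,\dots,t_{m-2}$ at pairwise TV distance at least $1/4$. Let $\mu(\alpha,t,p)$ be the law that emits the death symbol with probability $\alpha$ and otherwise draws from $(t+p)/2$.

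Form $m-2$ blocks of $\lfloor(A-1)/(m-2)\rfloor$ nonzero actions each. Every action in a block is a candidate, so $J\ge\max\{16,(A-1)/2\}$. For a small absolute constant $c_2$, put

$$T=\max\{1,\lfloor\min\{c_2An_*,K/16\}\rfloor\},\qquad\rho=\max\{1/H,16T/K\},\qquad N=\lfloor8T/(m-2)\rfloor.$$

Proposition 1 applies with $\epsilon=16\gamma$. Indeed, if $T=1$, then $n=0$. Otherwise one of the following holds:

- $T\le2c_2A\sqrt C/\gamma^2$, which gives $n^2\gamma^4\lesssim c_2^2C$;
- $T^3\le8c_2^3A^2mC^2/\gamma^4$, which gives $n^2N\gamma^4\lesssim c_2^3C^2$.

Either inequality implies the hypothesis when $c_2$ is small.

For every stage and block $i$, draw an independent pair $(p_i,q_i)$ from Proposition 1 on the hidden symbols. Ordinary actions in block $i$ have law $\mu(\alpha,t_i,p_i)$. A special action in that block has law $\mu(\alpha-\eta,t_i,q_i)$. All remaining actions, including $0$, have law $\mu(\alpha,t_0,\text{uniform})$. There are at most $m$ laws per stage. Since $\alpha\le1/4$, distinct laws are at distance at least $\frac34\min\{1/8,\epsilon/12\}\ge\gamma$.

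Let $E_j$ be the basic event, together with the requirement that the block of $j$ is used at most $N$ times among the first $T$ informative steps. This requirement excludes at most one eighth of the blocks, so the first part of (16) holds.

Deciding $E_j$ needs at most $n$ signatures from $j$ and at most $N$ from the rest of its block $i$. These can be generated from $n$ death indicators for $j$, from $N$ draws of $p_i$, and from $n$ draws of $p_i$ or $q_i$. All other randomness is independent of these and has the same law under $\mathbb P_0$ and $\mathbb P_j$. Equation (15) and Proposition 1 give the second part of (16).

Since $T\gtrsim\min\{An_*,K\}$ and $T/\rho=\min\{HT,K/16\}$, equation (17) yields

$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\min\{HK,\Psi(A)\}.$$

**Family 2: input laws.** Keep the same blocks, and let every hidden law be uniform. The candidates are now the $J=m-2$ whole blocks. The special block changes only its death probability. Take $\rho=1$ and $T=\lfloor K/16\rfloor$. The basic events and (17) give regret of order at least $\min\{HK,\sqrt{H^3mK}\}$.

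**Family 3: responses.** Take $\rho=1$, $C'=\min\{C,m\}$ and

$$X=\lfloor\min\{S,Z,K\}/16\rfloor,\qquad J=\min\{A,C'\lfloor(Z-2)/X\rfloor\},\qquad T=\lfloor K/(16X)\rfloor.$$

The candidates are the residue classes of actions modulo $J$. Class $j$ has the deterministic signature $j\bmod C'$. In context $x$, it has nominal state $(x,\lfloor j/C'\rfloor)$. Idle and dead use two further nominal states. There are at most $m$ input laws, at pairwise distance one.

Each candidate of each cell has its own response law, which sets its death probability. The basic events and (17) give $\min\{HK,\sqrt{H^3XJK}\}$. Since $XJ\gtrsim\min\{SA,KA,ZC'\}$, this is of order at least $\min\{HK,\sqrt{H^3\min\{SA,ZC'\}K}\}$.

**Family 4: rewards.** Let $\zeta_R=1$. Remove all deaths and use one constant signature. Take $\rho=1$, $X=\lfloor\min\{S,K\}/16\rfloor$, $J=A$ and $T=\lfloor K/(16X)\rfloor$. Rewards in contexts are $\mathrm{Bern}(1/2)$, except that the special action has mean $1/2+\Delta$, where now $\Delta=\frac1{16}\min\{1,\sqrt{A/(8T)}\}$.

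By Pinsker's inequality, $n$ rewards from the two laws are within TV distance $1/8$. The basic events therefore satisfy (16). The first inequality of (17) gives regret of order at least $\min\{HK,H\sqrt{SAK}\}$.

In each family, some model attains the prior average. The largest of the applicable bounds is at least one quarter of their sum, which proves Theorem 5. □

### D.4 Proof of Corollary 6

If $D_A\lesssim A+D_m$, the definition of $\Psi$ gives $\Psi(D_A)\lesssim\Psi(A)+\sqrt{H^3D_mK}$. Apply Theorem 2 with $\delta=1/K$, use the cap $HK$, and compare with Theorem 5.

If the responses are known, make every action factored and set $W_h(z,c)=P_h(\cdot\mid z,c)\overline V_{h+1}$. Response moves then use no row and have $\beta_t=0$. Algorithm 1 and Appendix C apply with $D_j$ replaced by $j$. Families 1, 2 and 4 have known responses and give the matching lower bound. □
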